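# A Short Proof of Exact Model Recovery by Boosting with Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapetanios, Sarafidis and Ventouri (2026) show that Boosting with Multiple Testing (BMT) selects exactly the true regressors of a sparse time series regression, with probability tending to one, when the signals dominate their proxies. This paper gives a short, self-contained proof. A tangent line inequality for the function $\min(w,1)$ replaces the Bernstein inequality for mixing processes used in the original. A variational formula for the partial correlation replaces its matrix perturbation analysis. The theorem is obtained at full strength, and under weaker assumptions: finitely many moments and polynomial mixing suffice, and no martingale condition is needed. The results for a single signal and for a growing number of signals also follow.

## 1 Introduction

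Forward selection is a familiar way to build a small regression from a large pool of candidates. Its analysis is harder when the observations are dependent and when some irrelevant candidates, called proxies, are correlated with the relevant ones. Greedy selection in high dimensions is studied by Ing and Lai (2011) and Kozbur (2020), among others, and selection by multiple testing by Chudik et al. (2018).

Kapetanios, Sarafidis and Ventouri (2026), hereafter KSV, combine the two approaches. Their procedure, BMT, repeatedly admits the candidate with the largest conditional $t$ statistic, for as long as that statistic passes a multiple testing threshold. Their main result, Theorem 2, concerns $n$ candidates and $T$ observations. It states that BMT recovers the true model if, at each stage, some signal has a population advantage over all proxies that is large relative to $\sqrt{\log n/T}$.

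The proof in KSV has three parts. Their Lemmas 1 and 2 control sample second moments by citing the Bernstein inequality of Dendramis et al. (2021). Their Lemma 3 carries the errors through inverse moment matrices, projection coefficients, Schur complements and residual variances, to reach a uniform expansion of the $t$ statistic. An induction over stages completes the argument. The extension to generalised linear models by Grivas et al. (2026) also rests on a uniform expansion of the test statistic. We know of no other proof of the linear theorem.

This paper keeps the plan of KSV, in which one event for the second moments is followed by an induction. It replaces the two parts that contain the work.

First, no exponential inequality for mixing sequences is needed. The usual obstacle is that an exponential of a partial sum is too large for a covariance inequality to control. General results overcome this by coupling (Rio, 2000) or by a Cantor set construction (Merlevède et al., 2009). We instead cap a product of block factors at one. By concavity, each block raises the expectation of the capped product by at most one covariance, in which the past enters through a variable bounded by one.

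Second, no matrix is inverted and no statistic is expanded. If $R$ denotes residual mean square given the included regressors, the partial correlation $\rho$ of $x$ and $y$ satisfies
$$
\frac{1+|\rho|}{1-|\rho|}=\max_{b\in\mathbb R}\frac{R(y+bx)}{R(y-bx)}.
$$
Since $R$ is itself a minimum of mean squares, and relative errors pass through minima and maxima, a relative error $\epsilon$ in mean squares changes $|\rho|$ by at most $\epsilon$. Comparing only the residual sums of squares of $y$ would give an error of order $\sqrt\epsilon$ near $\rho=0$, which is too large for the theorem.

Several ingredients have earlier sources. The inequality in our Lemma 2 is a form of the generalised Wielandt inequality of Bauer and Householder (1960), and appears in Lin and Sinnamon (2012, Theorem 2.8). We prove it directly from the formula above. That residual quadratic forms inherit the order of the original forms is classical (Anderson, 1971), and Kuchibhotla et al. (2019) use relative errors of Gram matrices to obtain deterministic regression bounds. In Lemma 1, the alternating blocks go back to Bernstein (1927), and the covariance bound is a version of Davydov's (1968), derived as in Rio (1993). Quadratic factors are used in place of exponentials by Catoni (2012), and the capped product is an approximate form of the supermartingale argument of Ville (1939). Our contribution is the proof assembled from these ideas.

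Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. The complete proof of the main theorem consists of Appendices A.1 and A.2.1.

**Notation.** Limits are taken as $T\to\infty$, with $n\to\infty$ and $n=O(T^\kappa)$ for a fixed $\kappa>0$. We put
$$
\eta=\sqrt{\log n/T}.
$$
Constants do not depend on $T$, $n$, dates or candidate indices, and $C$ may change from line to line. A maximum over the empty set is zero.

## 2 Setup

The data satisfy
$$
y_t=\mathbf a'\boldsymbol z_t+\sum_{i\in S}\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}
$$
Here $\boldsymbol z_t$ holds a fixed number $\zeta$ of controls, $x_{1t},\dots,x_{nt}$ are the candidates, and $S=\{1,\dots,k\}$ indexes the signals. The coefficients may depend on $T$.

Call the controls, the candidates and $u$ the *primitive series*. We identify a linear combination $v$ of primitive series with its coefficient vector, whose $\ell_1$ and Euclidean norms are $|v|_1$ and $|v|_2$. In particular, $y$ is such a combination, with coefficient one on $u$. The population and sample bilinear forms are
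$$
\langle v,w\rangle=\frac1T\sum_{t=1}^TE(v_tw_t),\qquad \langle v,w\rangle_T=\frac1T\sum_{t=1}^Tv_tw_t,
$$
with seminorms $\|\cdot\|$ and $\|\cdot\|_T$. For a set $A$ of candidates, let $H_A$ be the span of the controls and $\{x_i:i\in A\}$. The residual mean squares are the quadratic forms
$$
R_A(v)=\min_{q\in H_A}\|v-q\|^2,\qquad \widehat R_A(v)=\min_{q\in H_A}\|v-q\|_T^2. \tag{2}
$$
Write $v^A$ for the population residual, so that $R_A(v)=\|v^A\|^2$. For $j\notin A$, the population partial correlation and score are
$$
\rho_{j,A}=\frac{\langle x_j^A,y^A\rangle}{\|x_j^A\|\,\|y^A\|},\qquad \psi_{j,A}=g(\rho_{j,A}),\qquad g(r)=\frac r{\sqrt{1-r^2}}.
$$
The sample partial correlation $\widehat\rho_{j,A}$ is defined in the same way from $\langle\cdot,\cdot\rangle_T$. A candidate $j\notin S$ is *noise* if $x_j^\varnothing$ is orthogonal to every signal in the population. The other nonsignals form the set $P$ of *proxies*, whose size is unrestricted.

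The conventional OLS $t$ statistic on $x_j$, given the controls and the candidates in $A$, is
$$
t_{j\mid A}=\sqrt{T-\zeta-|A|-1}\;g(\widehat\rho_{j,A}). \tag{3}
$$
BMT starts from $A=\varnothing$. At each stage it finds the $j\notin A$ with the largest $|t_{j\mid A}|$, taking the smallest index in a tie. It adds $j$ to $A$ if $|t_{j\mid A}|$ exceeds
$$
c_A=\Phi^{-1}\!\left(1-\frac{\alpha_0}{2c\,(n-|A|)^\delta}\right), \tag{4}
$$
and stops otherwise. Here $\Phi$ is the standard normal distribution function, and $0<\alpha_0<1$, $c\ge\alpha_0$ and $\delta>0$ are fixed. Let $\widehat S$ be the final set and $\widehat J=|\widehat S|$ the number of admissions.

## 3 Theoretical Results

### 3.1 Assumptions

Put $p=24\kappa+16$. We have not tried to minimise this exponent.

**Assumption 1.** $\langle u,v\rangle=0$ for every control and every candidate $v$.

**Assumption 2.** Every pair of primitive series is jointly strongly mixing, with coefficients $\alpha(h)\le Ch^{-p}$ for $h\ge1$.

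**Assumption 3.** $E|v_t|^p\le C$ for every primitive series $v$ and every $t$.

**Assumption 4.** $\|y^\varnothing\|\le C$. There is a constant $c_0>0$ such that, for every candidate $j$,
$$
\|v\|^2\ge c_0|v|_2^2\qquad\text{for all }v\in V_j:=H_{S\cup\{j\}}+\mathbb Ru.
$$

These conditions follow from the hypotheses of KSV, namely their Assumptions A–D and F, with the controls expressed in their chosen basis.

- Their Assumption A makes $\boldsymbol z_tu_t$ and $x_{it}u_t$ martingale differences, which gives Assumption 1.
- Their Assumption B imposes uniform geometric mixing on $(\boldsymbol z_t,x_{it},x_{jt},u_t)$, which gives Assumption 2.
- Their Assumption C imposes uniform sub-Weibull tails, which gives Assumption 3.
- Their Assumption D bounds $\|y^A\|$ above and away from zero for $A\subseteq S$. This covers $y^\varnothing$ and $y^S=u$. Their Assumption F bounds from below the eigenvalues of the moment matrix of the regressors spanning $H_{S\cup\{j\}}$. As $u$ is orthogonal to these regressors, Assumption 4 follows.

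### 3.2 True model recovery

We say that *BMT recovers the true model* if there is a finite $\delta_0$ such that, for each fixed $\delta>\delta_0$, with probability tending to one, BMT admits a signal at each of its first $k$ stages and then stops. In that case
$$
\Pr(\widehat S=S)\to1,\qquad \Pr(\widehat J=k)\to1.
$$
The conclusions of KSV on performance measures follow at once. The true positive and true discovery rates equal one on $\{\widehat S=S\}$, and the false positive and false discovery rates equal zero there. All four lie in $[0,1]$, so they converge to these values in probability and in expectation.

The results are numbered as in Section 3.2 of KSV, and each contains its counterpart there.

**Theorem 1.** *Let $k=1$ and let Assumptions 1–4 hold. If $|\beta_1|/\eta\to\infty$, then BMT recovers the true model.*

For several signals, define the dominance margin
$$
\Delta_T=\min_{A\subsetneq S}\Big\{\max_{s\in S\setminus A}|\psi_{s,A}|-\max_{j\in P}|\psi_{j,A}|\Big\}.
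$$
The main theorem is the following.

**Theorem 2.** *Let $k\ge1$ be fixed and let Assumptions 1–4 hold. If $\Delta_T/\eta\to\infty$, then BMT recovers the true model.*

As in KSV, the coefficients may shrink, the number of proxies may grow, the data need not be stationary, and $n$ may diverge arbitrarily slowly. The proof bounds the failure probability by $O(n^{-1}+T^{-1/3})$.

**Corollary 1.** *Let $k=k_T=o(n)$ and let Assumptions 1–4 hold. If $\max_{j\notin S}|x_j^S|_1\le C$ and $\Delta_T/(k_T\eta)\to\infty$, then BMT recovers the true model.*

The bound on $|x_j^S|_1$ is the terminal projection condition of KSV. Their corollary also requires $\sum_{s\in S}|\beta_s|$ to be bounded, which is not needed here.

## 4 Concluding Remarks

Exact recovery by BMT rests on one property of the sample: mean squares have relative error $O(\sqrt{\log n/T})$ on each of the spaces $V_j$. Partial correlations inherit this error with constant one, and BMT only compares partial correlations with each other and with a cutoff. Probability enters through Lemma 1 alone, so the theorem extends to any dependence structure under which the event in that lemma has probability tending to one. As in KSV, the constant $\delta_0$ is sufficient and is not claimed to be sharp.

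## References

Anderson, W. N. (1971). Shorted operators. *SIAM Journal on Applied Mathematics*, 20:520–525.

Bauer, F. L. and Householder, A. S. (1960). Some inequalities involving the euclidean condition of a matrix. *Numerische Mathematik*, 2:308–311.

Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, 97:1–59.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

Chudik, A., Kapetanios, G., and Pesaran, M. H. (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica*, 86:1479–1512.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

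Dendramis, Y., Giraitis, L., and Kapetanios, G. (2021). Estimation of time-varying covariance matrices for large datasets. *Econometric Theory*, 37:1100–1134.

Grivas, C., Kapetanios, G., Psaradakis, Z., Sarafidis, V., Vávra, M., and Ventouri, A. (2026). Nonlinear boosting with multiple testing in high-dimensional generalised linear models with binary responses. arXiv:2607.22440.

Hoeffding, W. (1940). Maßstabinvariante Korrelationstheorie. *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin*, 5:181–233.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21:1473–1513.

Kapetanios, G., Sarafidis, V., and Ventouri, A. (2026). Model selection in high dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

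Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica*, 88:2147–2173.

Kuchibhotla, A. K., Brown, L. D., Buja, A., and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

Lin, M. and Sinnamon, G. (2012). The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294.

Merlevède, F., Peligrad, M., and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections*, 5:273–292.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 29:587–597.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

## Appendix A: Theoretical Derivations

Throughout the appendix, $T$ is sufficiently large.

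### A.1 Technical Lemmas

Mixing is used only through the following bound. If $\sigma(X)$ and $\sigma(Y)$ have strong mixing coefficient at most $\alpha$, then
$$
|\operatorname{Cov}(X,Y)|\le64\,\alpha^{1/3}\|X\|_{L^4}\|Y\|_{L^4}. \tag{A.1}
$$
To see this, scale both norms to one and use Hoeffding's (1940) identity
$$
\operatorname{Cov}(X,Y)=\iint\operatorname{Cov}(\mathbf 1\{X>a\},\mathbf 1\{Y>b\})\,da\,db.
$$
The absolute value of the integrand is at most each of $\alpha$, $\min(1,a^{-4})$ and $\min(1,b^{-4})$. It is therefore at most their geometric mean, whose integral is $64\alpha^{1/3}$.

**Lemma 1.** *Under Assumptions 2 and 3 there is a constant $L$ such that, with probability $1-O(n^{-1}+T^{-1/3})$,*
$$
|\langle v,w\rangle_T-\langle v,w\rangle|\le L\eta\qquad\text{for all primitive series }v,w. \tag{A.2}
$$

*Proof.* Fix $v$, $w$ and a sign, and put $\xi_t=\pm\{v_tw_t-E(v_tw_t)\}$. Then $\|\xi_t\|_{L^{p/2}}\le C$, where $p/2\ge8$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $\ell=\lceil T^{1/4}\rceil$, the last possibly shorter. Let $I_1,\dots,I_m$ be either the odd or the even numbered blocks, and set $b_i=\eta\sum_{t\in I_i}\xi_t$.

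Since $\sum_h\alpha(h)^{1/3}\le C$, (A.1) gives $Eb_i^2\le K\eta^2|I_i|$ for a constant $K$. This and Minkowski's inequality yield
$$
\sum_iEb_i^2\le K\log n,\qquad \|b_i\|_{L^{p/2}}\le C\eta\ell\le CT^{-1/5}.
$$
Define
$$
Y_i=\frac{1+b_i+b_i^2}{1+Eb_i^2},\qquad W_0=n^{-3},\qquad W_i=W_{i-1}Y_i.
$$
Each $Y_i$ is positive, has mean one, and satisfies $\|Y_i\|_{L^4}\le C$. With $U_i=W_{i-1}\mathbf 1\{W_{i-1}<1\}$,
$$
\min(W_i,1)\le\min(W_{i-1},1)+U_i(Y_i-1), \tag{A.3}
$$
because the right side equals $W_i$ if $W_{i-1}<1$ and equals one otherwise.

The variable $U_i$ lies in $[0,1]$ and depends only on dates at least $\ell$ before $I_i$. By (A.1), the last term of (A.3) has expectation $\operatorname{Cov}(U_i,Y_i)\le C\alpha(\ell)^{1/3}\le CT^{-p/12}$. Summing over $i$ gives
$$
\Pr(W_m\ge1)\le E\min(W_m,1)\le n^{-3}+CT^{1-p/12}.
$$
Markov's inequality also gives $\Pr(\max_ib_i>1)\le CT^{1-p/10}$. Outside these two events, the inequalities $e^b\le1+b+b^2$ for $b\le1$ and $1+x\le e^x$ imply
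$$
\exp\Big(\sum_ib_i-K\log n\Big)\le Y_1\cdots Y_m<n^3.
$$
Thus $\sum_ib_i<(K+3)\log n$. Adding the odd and even blocks and dividing by $T\eta$ gives $T^{-1}\sum_t\xi_t\le L\eta$ with $L=2(K+3)$.

There are $O(n^2)$ choices of pair, sign and parity. The total exceptional probability is therefore $O(n^{-1}+T^{2\kappa+1-p/12})=O(n^{-1}+T^{-1/3})$. ∎

**Lemma 2.** *Let $R$ and $\widehat R$ be quadratic forms on a plane with basis $x,y$. Suppose that $R$ is positive definite and $|\widehat R-R|\le\epsilon R$, where $0\le\epsilon<1$. Let $r$ and $\widehat r$ be the absolute cosines of the angle between $x$ and $y$ under the two forms. Then $|\widehat r-r|\le\epsilon$.*

*Proof.* Write $R(y\pm bx)=R(y)+b^2R(x)\pm2b\gamma$, where $|\gamma|=r\sqrt{R(x)R(y)}$. By the arithmetic-geometric mean inequality, the maximum of $2b\gamma/\{R(y)+b^2R(x)\}$ over real $b$ is $r$. Hence, for the increasing function $F(r)=(1+r)/(1-r)$,
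$$
F(r)=\max_b\frac{R(y+bx)}{R(y-bx)},\qquad\text{and likewise}\qquad F(\widehat r)=\max_b\frac{\widehat R(y+bx)}{\widehat R(y-bx)}.
$$
For every $b$, each of the two ratios is at most $F(\epsilon)$ times the other. Therefore
$$
F(\widehat r)\le F(\epsilon)F(r)=F\Big(\frac{r+\epsilon}{1+r\epsilon}\Big),
$$
so $\widehat r\le r+\epsilon$. In the same way $r\le\widehat r+\epsilon$. ∎

### A.2 Proofs of the Theorems

#### A.2.1 Proof of Theorem 2

We work on the event (A.2). Everything that follows is deterministic, and $A$ ranges over the subsets of $S$.

*Sample correlations.* Put $d=\zeta+k+2$ and $\epsilon=Ld\eta/c_0$, which tends to zero. A vector $v\in V_j$ has at most $d$ nonzero coefficients, so (A.2) and Assumption 4 give
$$
\big|\|v\|_T^2-\|v\|^2\big|\le L\eta|v|_1^2\le L\eta d\,|v|_2^2\le\epsilon\|v\|^2. \tag{A.4}
$$
Both forms are thus positive definite on $V_j$. For $j\notin A$, the plane spanned by $x_j$ and $y$ lies in $V_j$ and meets $H_A$ only at zero. Hence $R_A$ and $\widehat R_A$ are positive definite on this plane, and $t_{j\mid A}$ is well defined. Applying (A.4) inside the minima in (2) gives $(1-\epsilon)R_A\le\widehat R_A\le(1+\epsilon)R_A$ there. By Lemma 2,
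$$
\big||\widehat\rho_{j,A}|-|\rho_{j,A}|\big|\le\epsilon\qquad\text{for all }A\subseteq S,\ j\notin A. \tag{A.5}
$$

*Population correlations.* If $j$ is noise, then $x_j^\varnothing$ is orthogonal to $H_S$ and to $u$, so $\rho_{j,A}=0$. Since $y^S=u$, we also have $\rho_{j,S}=0$ for every $j\notin S$.

Every residual of $y$ has coefficient one on $u$. Assumption 4 therefore gives
$$
1-\rho_{j,A}^2=\frac{R_{A\cup\{j\}}(y)}{R_A(y)}\ge\frac{c_0}{\|y^\varnothing\|^2}\ge\frac1C. \tag{A.6}
$$
On this range $g$ is odd, increasing and Lipschitz, with constant $C_1$, say. Put $\mu_A=\max_{j\notin S}|\rho_{j,A}|$. By the definition of $\Delta_T$, for each $A\subsetneq S$ there is a signal $s\notin A$ with
$$
|\rho_{s,A}|\ge\mu_A+\Delta_T/C_1. \tag{A.7}
$$

*Selection.* By (3), BMT chooses the candidate with the largest $|\widehat\rho_{j,A}|$ and admits it exactly when this value exceeds
$$
\tau_A=c_A\big/\sqrt{T-\zeta-|A|-1+c_A^2}.
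$$
Since $\Phi^{-1}(1-x)\sim\sqrt{2\log(1/x)}$ as $x\downarrow0$, (4) gives $\tau_A/\eta\to\sqrt{2\delta}$ uniformly in $A$.

As $\Delta_T/\eta\to\infty$, we have $\Delta_T/C_1>2\epsilon+\tau_A$. For $A\subsetneq S$, (A.5) and (A.7) now yield
$$
|\widehat\rho_{s,A}|>\mu_A+\epsilon+\tau_A\ge\max_{j\notin S}|\widehat\rho_{j,A}|+\tau_A.
$$
The maximiser is therefore a signal, and it is admitted. Starting from $\varnothing$, BMT reaches $S$ in $k$ stages.

At $A=S$, (A.5) gives $|\widehat\rho_{j,S}|\le\epsilon$ for every remaining candidate. If $\delta>\delta_0:=(Ld/c_0)^2/2$, then $\epsilon<\tau_S$, and BMT stops. ∎

#### A.2.2 Proof of Theorem 1

We verify the condition of Theorem 2 by the population calculation in KSV. Since $y^\varnothing=\beta_1x_1^\varnothing+u$, Assumptions 1 and 4 give
$$
|\rho_{1,\varnothing}|=|\beta_1|\,\|x_1^\varnothing\|/\|y^\varnothing\|\ge|\beta_1|/C.
$$
For a proxy $j$ we have $\rho_{j,\varnothing}=r_j\rho_{1,\varnothing}$, where $r_j$ is the cosine of the angle between $x_j^\varnothing$ and $x_1^\varnothing$. Assumptions 3 and 4 give $1-r_j^2=R_{\{1\}}(x_j)/R_\varnothing(x_j)\ge1/C$. As $g'\ge1$, it follows that $\Delta_T\ge|\beta_1|/C$. ∎

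#### A.2.3 Proof of Corollary 1

The constants $L$ and $C_1$ do not depend on $k$, and now $\epsilon=O(k_T\eta)=o(\Delta_T)$. By (A.6), $\Delta_T$ is bounded, so $\epsilon\to0$ and $k_T=o(T)$. Together with $k_T=o(n)$, this preserves the uniform limit $\tau_A/\eta\to\sqrt{2\delta}$. The proof of Theorem 2 then shows that BMT reaches $S$ in $k_T$ stages. Only stopping needs a sharper bound.

Fix $j\notin S$ and let $v=ax_j^S+bu$. Then $|v|_1\le C|a|+|b|$ and $\|v\|^2\ge c_0(a^2+b^2)$, so $|v|_1^2\le C_2\|v\|^2$ for a constant $C_2$. Put $\epsilon'=2LC_2\eta$. Every $q\in H_S$ is orthogonal to $v$, so the bounds in (A.4) give
$$
\big|\|v-q\|_T^2-\|v\|^2-\|q\|^2\big|\le2L\eta\big(|v|_1^2+|q|_1^2\big)\le\epsilon'\|v\|^2+2\epsilon\|q\|^2.
$$
As $2\epsilon\le1$, the quantity $\|v-q\|_T^2$ is at least $(1-\epsilon')\|v\|^2$ for every $q$. It is at most $(1+\epsilon')\|v\|^2$ at $q=0$. Hence $|\widehat R_S(v)-R_S(v)|\le\epsilon'R_S(v)$.

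Both residual forms take the same values at $ax_j+by$ as at $v$, because the difference lies in $H_S$. Lemma 2 therefore gives $|\widehat\rho_{j,S}|\le\epsilon'$. This is below $\tau_S$ whenever $\delta>2(LC_2)^2$, so BMT stops. ∎
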